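# Hierarchically penalized Cox regression with overlapping groups: the oracle property at the optimal signal strength

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study exact selection of groups, and of variables within groups, in the proportional hazards model. The groups may overlap arbitrarily, and the number $p$ of variables may be exponential in the sample size $n$. Join two variables if they share a group, and let $D$ be the largest degree of the resulting graph. We show that $s$ important variables can be identified in polynomial time if each has squared coefficient at least of order $\log(sD)/n$ and each connected component that they form has squared norm at least of order $(\log p)/n$. This holds for sub-Gaussian designs with $s^2\le n\log(sD)$, and without this restriction for Gaussian designs with independent censoring. Both orders are minimax optimal for every system of groups without isolated variables. When $s^2/n\to0$, the resulting weights give the oracle property to every global maximizer of the adaptive hierarchically penalized partial likelihood.

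*Some key words*: Bi-level selection; Cox model; Iterative thresholding; Minimax lower bound; Oracle property; Overlapping groups.

## 1. INTRODUCTION

In the model of Cox (1972), a survival time $T$ with covariates $X\in R^p$ has hazard
$$h(t\mid X)=h_0(t)\exp(\beta'X).\tag{1}$$
When the covariates are genes arranged in pathways, one wants to find both the relevant pathways and the relevant genes inside them. Wang et al. (2009) introduced a hierarchical penalty for this purpose. Their Theorem 3 shows that, for fixed $p$ and disjoint groups, some local maximizer of the adaptively weighted criterion has the oracle property of Fan & Li (2002). They also formulated the criterion for overlapping groups, but gave no theory for that case.

Huang et al. (2014) obtained selection consistency at both levels for the group bridge when $p$ diverges more slowly than $n$. For $p\gg n$, oracle properties without group structure are given by Bradic et al. (2011) and Nishiyama (2026). However, a guarantee stated in terms of the smallest nonzero coefficient alone cannot go below the order $\{(\log p)/n\}^{1/2}$, and so cannot express what the groups contribute to the detection of weak effects.

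More is known for linear regression, where Cai et al. (2022) found the estimation rate under sparsity at both levels. The work closest to ours is that of Liu et al. (2025). They take $K$ disjoint groups $G_k$ of size $d$, with $g$ important groups and at most $gs_0$ important variables. They prove exact recovery and oracle normality when the important variables and groups satisfy
$$n\beta_j^2\gtrsim \log(gd)+s_0^{-1}\log K,\qquad n\|\beta_{G_k}\|^2\gtrsim s_0\log(gd)+\log K,\tag{2}$$
and they give lower bounds for their parameter classes. For overlapping groups or graph-structured supports, estimation bounds were obtained by Huang et al. (2011), Hegde et al. (2015) and Jain et al. (2016), and lower bounds on the sample size by Barik et al. (2017).

In this article we treat censored data and arbitrary overlaps, under the conditions
$$n\beta_j^2\gtrsim\log(sD),\qquad n\|\beta_Q\|^2\gtrsim\log p.$$
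Here $j$ ranges over the important variables and $Q$ over the connected components that they form. For disjoint groups these conditions are implied by (2), and they remove its trade-off through $s_0$. With overlaps, they allow evidence to be pooled along a chain of groups, none of which approaches the level $\log K$ by itself. We prove matching lower bounds for each given system of groups without isolated variables, rather than for a least favourable system. The main device is a new thresholding rule. It produces an initial estimator, which carries out the selection and supplies the weights of the hierarchical penalty.

## 2. VARIABLE SELECTION WITH OVERLAPPING GROUPS

We observe $n$ independent copies $(Y_i,\delta_i,X_i)$ of $(Y,\delta,X)$, where $Y=\min(T,T^c)$, $\delta=I(T\le T^c)$ and $T^c$ is a censoring time. Model (1) holds with $\beta=\beta^0$. Put $\mathcal A=\{j:\beta^0_j\ne0\}$, $s=|\mathcal A|\ge1$ and $\beta_{\min}=\min_{j\in\mathcal A}|\beta_j^0|$. The log partial likelihood is
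$$\ell_n(\beta)=\sum_{i=1}^n\delta_i\Big\{\beta'X_i-\log\sum_{l:\,Y_l\ge Y_i}\exp(\beta'X_l)\Big\}.$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $z_V$ for the restriction of $z$ to $V$, and $R^V$ for the vectors that vanish outside $V$.

Let $G_1,\ldots,G_K$ be any sets with union $\{1,\ldots,p\}$, where $p\ge2$. Wang et al. (2009) write $\beta_j=\theta_j\sum_{k:j\in G_k}\gamma_k$ with $\gamma_k\ge0$, and place $l_1$ penalties on both factors. Attaching weights $w_j$ to the $\theta_j$ and profiling out the factorization gives
$$n^{-1}\ell_n(\beta)-\lambda_nP(\beta),\qquad P(\beta)=\frac12\inf_{\gamma>0}\Big(\sum_k\gamma_k+\sum_j\frac{w_j|\beta_j|}{\sum_{k:j\in G_k}\gamma_k}\Big).\tag{3}$$
An infinite weight means that $\beta_j$ is constrained to be zero. For disjoint groups, $P(\beta)=\sum_k(\sum_{j\in G_k}w_j|\beta_j|)^{1/2}$, which is the penalty in their Theorem 3.

Call two distinct variables neighbours if some group contains both. Let $D$ be the largest number of neighbours of a variable, or $1$ if there are none. Connectedness and components of a set $V$ refer to the subgraph induced on $V$, and $\kappa(V)$ denotes the number of components. For disjoint groups, the components of $\mathcal A$ are the nonempty sets $\mathcal A\cap G_k$.

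## 3. HIERARCHICAL THRESHOLDING

Fix a level $L\ge\log(eD^2)$ and put $r=\lceil(\log p)/L\rceil$. For $z\in R^p$ and $\mu>0$, let $U_\mu(z)$ be the set of variables $j$ such that
$$\max\{\|z_J\|^2:\ J\text{ connected},\ j\in J,\ |J|\le l\}\ \ge\ l\mu^2\qquad\text{for every } l=1,\ldots,r.\tag{4}$$
The scale $l=1$ tests the variable itself, and $l=r$ tests its surroundings. The intermediate scales limit the extent to which a noise variable can borrow from a signal some distance away. Scan statistics (Arias-Castro et al., 2011) ask for significance at some scale, whereas (4) asks for it at every scale.

To measure the complexity of sets, put $\omega(V)=|V|+r\kappa(V)$. For $V$ disjoint from $\mathcal A$, put
$$\omega_{\mathcal A}(V)=|V|+r\times(\text{number of components of }V\text{ with no neighbour in }\mathcal A).$$
Two deterministic lemmas control the wrongly retained and the wrongly discarded variables.

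**LEMMA 1.** *There are sets $\emptyset=V_0\subset\cdots\subset V_k$, disjoint from $\mathcal A$, such that $U_\mu(z)\subset\mathcal A\cup V_k$ and, for $i=1,\ldots,k$,*
$$\omega_{\mathcal A}(V_i)\le\omega_{\mathcal A}(V_{i-1})+2r,\qquad \mu^2\omega_{\mathcal A}(V_i)\le2\|z_{V_i}\|^2.$$

**LEMMA 2.** *Let $Q$ be connected and let $U=U_\mu(z)$.*

*(a) We have $\|z_{Q\setminus U}\|^2\le\mu^2\max(6|Q|,r)$.*

*(b) If $B>2$ and a vector $b$ satisfies $\min_{j\in Q}|b_j|\ge B\mu$ and $\|b_Q\|\ge B\mu r^{1/2}$, then $\|z_{Q\setminus U}\|^2\le6(B-2)^{-2}\|(z-b)_Q\|^2$.*

The bound in (b) has no additive term and does not involve $D$, although an error in one coordinate can break $Q$ into many pieces. This is what makes the iteration below a contraction. All proofs are in the Appendix.

## 4. COMPUTATIONAL ALGORITHM

For selection we use the partial likelihood stratified by pairs (Holt & Prentice, 1974), whose curvature can be controlled even with unbounded covariates. Pair subjects $2i-1$ and $2i$, for $i=1,\ldots,n_2=\lfloor n/2\rfloor$. If one member of the pair is observed to fail strictly before the observed time of the other, let $Z_i$ be its covariate vector minus that of the other. Otherwise let $Z_i=0$. Define
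$$F(\beta)=n_2^{-1}\sum_{i=1}^{n_2}\phi(\beta'Z_i),\qquad\phi(x)=\log(1+e^{-x}).$$
The algorithm uses the bound $M$ of §5·1 and constants $\eta,\nu,C_1,C_2$ that depend only on $M$.

*Step* 0. Set $\beta^{(0)}=0$, $\mu_*=C_1(L/n)^{1/2}$ and $\mu_m=\max(M\nu^m,\mu_*)$ for $m\ge0$.

*Step* 1. Given $\beta^{(m)}$, compute $z=\beta^{(m)}-\eta\nabla F(\beta^{(m)})$.

*Step* 2. Set to zero the coordinates of $z$ outside $U_{\mu_m}(z)$. Project the result onto $\{\beta:\|\beta\|\le2M\}$ to obtain $\beta^{(m+1)}$.

*Step* 3. After $\lceil C_2\log n\rceil$ rounds of Steps 1 and 2, call the current value $\tilde\beta$ and put $w_j=1/|\tilde\beta_j|$.

A connected set of size $l$ is traced, from any of its elements, by a walk of $2(l-1)$ steps around a spanning tree. Since $D^{2(r-1)}\le e^{L(r-1)}\le p$, all sets in (4) are found by listing at most $2rp^2$ walks. Once the graph is formed, a round therefore costs $O\{np+p^2(\log p)^3\}$ operations, whatever the overlaps.

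Searching over connected sets of logarithmic size is an idea used by Huang et al. (2011). Decreasing thresholds come from Ndaoud (2020), and the strategy of proving contraction towards an oracle estimator follows that paper and Liu et al. (2025).

## 5. ASYMPTOTIC THEORY

### 5·1. *Conditions and exact selection*

Fix $M\ge1$. Everything else, including the groups and the distribution of the data, may vary with $n$. The letters $c$ and $C$ denote positive constants that depend only on $M$ and may change between occurrences. Let $\Lambda_0(t)=\int_0^th_0(u)\,du$.

*Condition* 1. We have $E(X)=0$ and $\|\beta^0\|\le M$. For all unit vectors $u$, $E\exp\{(u'X)^2/M^2\}\le2$ and $\mathrm{var}(u'X)\ge1/M$.

*Condition* 2. Given $X$, the times $T$ and $T^c$ are independent. For some finite $\tau$, we have $T^c\le\tau$, $\mathrm{pr}(T^c=\tau\mid X)\ge1/M$ and $1/M\le\Lambda_0(\tau)\le M$.

*Condition* 3. Either (a) $s^2\le nL$, or (b) $X$ is Gaussian and $T^c$ is independent of $X$.

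The signal requirement is
$$L\ge\log(esD^2),\qquad n\beta_{\min}^2\ge C_0L,\qquad n\|\beta_Q^0\|^2\ge C_0\log p\ \text{ for each component }Q\text{ of }\mathcal A.\tag{5}$$

**THEOREM 1.** *There are constants $\eta,\nu,C_0,C_1,C_2$, depending only on $M$, such that under Conditions 1–3 and (5),*
$$\mathrm{pr}\big(|\tilde\beta_j-\beta_j^0|\le|\beta_j^0|/2\text{ for all }j=1,\ldots,p\big)\ge1-Ce^{-L}.$$

On this event $\tilde\beta$ has the support and signs of $\beta^0$, so selection is exact at both levels. No irrepresentable condition is imposed. There is also no further condition on the sample size, because summing the inequalities in (5) and using $rL\le L+\log p$ gives
$$L\omega(\mathcal A)\le2Ls+\kappa(\mathcal A)\log p\le3M^2n/C_0.\tag{6}$$
The choice $L=\log(enD^2)$ needs no knowledge of $s$.

### 5·2. *The oracle property*

Let $I_{\mathcal A}$ be the information matrix per subject of the partial likelihood in the model with covariates $X_{\mathcal A}$; it is written out in the proof of Lemma A4.

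**THEOREM 2.** *Assume Conditions 1 and 2 and (5), with $C_0$ sufficiently large in terms of $M$. Suppose that $L\to\infty$, $s^2/n\to0$, $\lambda_n\ge0$ and $n^{1/2}\lambda_ns/\beta_{\min}\to0$. With probability tending to one, criterion (3) with the weights of Step 3 has a global maximizer, and every global maximizer $\hat\beta$ satisfies $\mathrm{sgn}(\hat\beta)=\mathrm{sgn}(\beta^0)$. For any choice of $\hat\beta$ and any nonrandom unit vectors $u_n\in R^s$,*
$$n^{1/2}(u_n'I_{\mathcal A}^{-1}u_n)^{-1/2}u_n'(\hat\beta_{\mathcal A}-\beta^0_{\mathcal A})\to N(0,1)$$
*in distribution.*

Thus pairing causes no loss of efficiency in the final estimator. The value $\lambda_n=n^{-3/2}$ is always admissible. So is $\lambda_n=0$, which makes the last step a concave maximization. In a fixed model, (5) holds eventually with $L=\log(enD^2)$, and the value $\lambda_n=n^{-1/2}/\log n$ of Wang et al. (2009, Corollary 2) is admissible. Under Conditions 1 and 2 we therefore recover their conclusion, now for global maximizers and overlapping groups.

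### 5·3. *Optimality*

Fix the groups, and fix a law of $X$, a censoring law and a baseline hazard that obey Conditions 1 and 2. In this subsection $s$ is an upper bound on the support size. Let $\Theta$ consist of the nonzero vectors $\beta$ with $\|\beta\|\le M$ such that the support has at most $s$ elements and at most $g$ components, $|\beta_j|\ge a_1$ on the support, and $\|\beta_Q\|\ge a_2$ on each component $Q$. Let $\mathcal R$ be the infimum, over all selectors, of the largest probability over $\Theta$ of returning a wrong support.

**THEOREM 3.** *Suppose that every variable has a neighbour, that $s,g\ge2$, and that some set of $s$ variables has at most $g$ components. If $0<a_1\le a_2$ and $sa_1^2+ga_2^2\le M^2$, then*
$$\mathcal R\ge\max\Big\{\frac14e^{-Cna_1^2},\ 1-\frac{C(1+na_1^2)}{\log(sD)},\ 1-\frac{C(1+na_2^2)}{\log p}\Big\}.$$

**COROLLARY 1.** *In the setting of Theorem 3, suppose that $s^2\le n\log(sD)$ or that Condition 3(b) holds. If*
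$$na_1^2\to\infty,\qquad na_1^2\ge C\log(sD),\qquad na_2^2\ge C\log p,\tag{7}$$
*then the algorithm of §4 with $L=na_1^2/C_0$ is selection consistent uniformly over $\Theta$, and $-\log\mathcal R$ is of exact order $na_1^2$. Conversely, if any selector is uniformly consistent, then (7) holds for large $n$ with $c$ in place of $C$.*

The thresholds are determined up to constants only. For other designs with $s^2>n\log(sD)$, Theorem 1 requires in addition that $\beta_{\min}\gtrsim s/n$, and we do not claim that this is necessary.

## 6. EXAMPLES

*Example* 1. Take disjoint groups of size ten, with $\log K\asymp n^{1/2}$. Let a fixed number of groups be important, each containing one coefficient equal to a large multiple of $n^{-1/4}$. With $L$ diverging slowly enough, Theorem 2 allows the other nonzero coefficients to be of any order larger than $n^{-1/2}$. For every $s_0\le10$, condition (2) requires all of them to be at least of order $n^{-1/4}$.

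*Example* 2. Take $G_k=\{k,k+1\}$ and $\log p\asymp n^{1/3}$. Let $\mathcal A$ consist of $\lceil n^{1/3}\rceil$ consecutive variables, with coefficients equal to a large multiple of $\{(\log n)/n\}^{1/2}$. Every group has $n\|\beta^0_{G_k}\|^2=O(\log n)$, which is smaller than $\log K$ by a polynomial factor. Nevertheless (5) holds, and the oracle property follows.

## APPENDIX

### *Proofs*

We use standard net arguments, Bernstein's inequality and the Vapnik–Chervonenkis bound, as presented by Vershynin (2018).

*Proof of Lemma* 1. Given $V_i$, stop if $U_\mu(z)\subset W=\mathcal A\cup V_i$. Otherwise take $j\in U_\mu(z)\setminus W$, and let $J_1=\{j\},J_2,\ldots,J_r$ attain the maxima in (4).

If $J_r$ is disjoint from $W$, add it to $V_i$. This raises $\omega_{\mathcal A}$ by at most $2r$ and the squared norm by at least $r\mu^2$.

If not, there is an $l<r$ such that $J_l$ misses $W$ and $J_{l+1}$ meets it. Take a shortest path in $J_{l+1}$ from $j$ to $W$, and delete its last vertex. The union of the remaining path with $J_l$ is connected, misses $W$, has a neighbour in $W$ and has fewer than $2l$ elements. Add this union to $V_i$. The number of components with no neighbour in $\mathcal A$ does not increase. Hence $\omega_{\mathcal A}$ rises by at most $2l$, while the squared norm rises by at least $l\mu^2$. Induction completes the proof. □

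*Proof of Lemma* 2. The elements of $Q$ can be listed so that consecutive ones are at distance at most three (Karaganis, 1968). Explicitly, traverse a rooted spanning tree depth first, listing vertices of even depth on entry and those of odd depth on exit. A run of $k$ consecutive entries is then contained in a connected set of size at most $3k-2$.

For each $j\in Q\setminus U$, choose a scale $l_j\le r$ at which (4) fails. Suppose first that $|Q|\le l_j$ for some $j$. Then $\|z_Q\|^2<r\mu^2$, which gives (a). Under the hypothesis of (b), it also gives $\|(z-b)_Q\|\ge(B-1)\|z_Q\|$, so (b) holds.

Otherwise each $j\in Q\setminus U$ lies in a run $J$ of $\lceil l_j/3\rceil$ entries. This run is contained in a connected set of size at most $l_j$, so $\|z_J\|^2<3\mu^2|J|$. Under the hypothesis of (b), we also have $\|(z-b)_J\|\ge(B-2)\mu|J|^{1/2}$, whence
$$\|z_J\|^2\le3(B-2)^{-2}\|(z-b)_J\|^2.$$
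A minimal subfamily of these runs that covers $Q\setminus U$ covers no entry more than twice, because runs are intervals. Summing over this subfamily proves both assertions. □

In the next three lemmas the assumptions of Theorem 1 are in force, with $C_0$ sufficiently large. None of their constants depends on $C_0$.

**LEMMA A1.** *The sum of $\exp\{-4L\omega_{\mathcal A}(V)\}$ over nonempty $V$ disjoint from $\mathcal A$ is at most $e^{-L}$. So is the sum of $\exp\{-4L\omega(V)\}$ over all nonempty $V$.*

*Proof.* By the walk argument of §4, there are at most $pD^{2(l-1)}\le e^{L(l+r)}$ connected sets of size $l$. At most $sD^{2l-1}\le e^{Ll}$ of them contain a neighbour of $\mathcal A$. Either sum, restricted to connected sets, is therefore at most $x=2\sum_{l\ge1}e^{-3Ll}$. Both complexities are additive over components, so the full sum is at most $e^x-1\le3e^{-3L}\le e^{-L}$. □

**LEMMA A2.** *We have $E\nabla F(\beta^0)=0$, and the eigenvalues of $H=E\nabla^2F(\beta^0)$ lie in $[c,C]$. There are positive constants $c_-\le c_+$ and $c_1\le1$ such that, with probability at least $1-Ce^{-L}$,*
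$$c_-\le u'\nabla^2F(\beta)u\le c_+$$
*for all $W$ with $L\omega(W)\le c_1n$ and all $\beta,u\in R^W$ with $\|\beta\|\le2M$ and $\|u\|=1$.*

*Proof.* Put $\pi_i=\exp(\beta^{0\prime}X_i)$. Given $X_1$ and $X_2$, subject $i\in\{1,2\}$ is observed to fail first with probability $\pi_i\chi$, where
$$\chi=\int_0^\tau\mathrm{pr}(Y_1\ge t\mid X_1)\,\mathrm{pr}(Y_2\ge t\mid X_2)\,d\Lambda_0(t).$$
The conditional mean of $\phi'(\beta^{0\prime}Z_1)Z_1$ is thus $-(X_1-X_2)\chi(\pi_1\pi_2-\pi_2\pi_1)/(\pi_1+\pi_2)=0$.

For unit $u$ and real $a$, Condition 1 gives $E(u'X-a)^4\le C\{E(u'X-a)^2\}^2$. By the Cauchy–Schwarz inequality there is therefore a constant $t_0$ such that
$$E\{(u'X-a)^2I(|\beta^{0\prime}X|\le t_0)\}\ge1/(2M).\tag{A1}$$
If both censoring times equal $\tau$ and $T_1<\tau$, then $Z_1=\pm(X_1-X_2)$ almost surely. This event has conditional probability at least $c$ when $|\beta^{0\prime}X_1|\le t_0$. Applying (A1) with $a=u'X_2$ gives $E(u'Z_1)^2\ge c$.

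The vector $Z_1$ is sub-Gaussian, since $|u'Z_1|\le|u'X_1|+|u'X_2|$. The Paley–Zygmund and Chebyshev inequalities now yield
$$\mathrm{pr}(|u'Z_1|\ge c,\ |\beta'Z_1|\le C)\ge c\qquad(\|u\|=1,\ \|\beta\|\le2M).\tag{A2}$$
Since $\phi''\le1/4$ and $\phi''$ is bounded away from zero on compact sets, the claim about $H$ follows.

For fixed $W$, the events in (A2) with $u,\beta\in R^W$ form a class of Vapnik–Chervonenkis dimension at most $C|W|$. If $|W|/n$ is below a small constant, the Vapnik–Chervonenkis and bounded difference inequalities show that all their empirical frequencies are at least $c$, except with probability $Ce^{-cn}$. With the same exceptional probability, $\|n_2^{-1}\sum_iZ_{i,W}Z_{i,W}'\|\le C$. This proves the two curvature bounds for one $W$. By Lemma A1 there are at most $e^{4c_1n}$ admissible sets $W$. Take $c_1$ small and apply a union bound; by (6), the resulting probability $Ce^{-cn}$ is at most $Ce^{-L}$. □

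**LEMMA A3.** *With probability at least $1-Ce^{-L}$, the function $F$ has a unique minimizer $b$ over $R^{\mathcal A}$, we have $|b_j-\beta_j^0|\le|\beta_j^0|/4$ for all $j$, and $\xi=\nabla F(b)$ satisfies $\xi_{\mathcal A}=0$ and*
$$\|\xi_V\|\le C_3\{L\omega_{\mathcal A}(V)/n\}^{1/2}\tag{A3}$$
*for all $V$ disjoint from $\mathcal A$ with $L\omega_{\mathcal A}(V)\le n$.*

*Proof.* As $|\phi'|\le1$, the gradient at $\beta^0$ is an average of independent centred sub-Gaussian vectors. Its restriction to $\mathcal A$ has norm at most $C\{(s+L)/n\}^{1/2}$, except with probability $2e^{-L}$. By convexity, Lemma A2 and (6), with probability at least $1-Ce^{-L}$ the minimizer exists, is unique and satisfies
$$\|b-\beta^0\|\le\varrho=C\{(s+L)/n\}^{1/2}\le1.$$

Suppose that Condition 3(a) holds. Fix a unit vector $u\in R^p$ and let $\Psi(\beta)=u'\{\nabla F(\beta)-E\nabla F(\beta)\}$. The summands of $\Psi(\beta)-\Psi(\bar\beta)$ have sub-exponential norm at most $C\|\beta-\bar\beta\|$, because $\phi'$ is Lipschitz. By Bernstein's inequality, for all $x>0$,
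$$\mathrm{pr}\big[|\Psi(\beta)-\Psi(\bar\beta)|>C\|\beta-\bar\beta\|\{(x/n)^{1/2}+x/n\}\big]\le2e^{-x}.$$
For a process with these increments on the $s$-dimensional ball $\mathcal B=\{\beta\in R^{\mathcal A}:\|\beta-\beta^0\|\le\varrho\}$, the mixed-tail chaining bound (Dirksen, 2015, Theorem 3.5) states that, for $x\ge1$,
$$\sup_{\mathcal B}|\Psi(\beta)-\Psi(\beta^0)|\le C\varrho\big[\{(s+x)/n\}^{1/2}+(s+x)/n\big]$$
except with probability $e^{-x}$. Also $|\Psi(\beta^0)|\le C(x/n)^{1/2}$ except with probability $2e^{-x}$. Boundedness of $\phi'''$ gives $|u'\{E\nabla F(\beta)-H(\beta-\beta^0)\}|\le C\varrho^2$ on $\mathcal B$. Since $(s+L)/n\le2(L/n)^{1/2}$, for $L\le x\le6n$ we obtain
$$\mathrm{pr}\Big[\sup_{\mathcal B}|u'\{\nabla F(\beta)-H(\beta-\beta^0)\}|>C(x/n)^{1/2}\Big]\le3e^{-x}.\tag{A4}$$
By scaling, this holds for any fixed $u$ of bounded norm.

First take $u\in R^{\mathcal A}$ to be the $j$th column of $H_{\mathcal{AA}}^{-1}$, with $x=2L$. At $\beta=b$ the absolute value in (A4) is $|b_j-\beta_j^0|$. Since $s\le e^L$, a union bound and (5) give the coordinatewise assertion.

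Next, for a unit vector $v\in R^V$, take $u=v-H_{\mathcal{AA}}^{-1}H_{\mathcal AV}v$, with the second term placed in $R^{\mathcal A}$. Then $u'H(b-\beta^0)=0$ and $u'\xi=v'\xi$. Let $v$ range over a $1/2$-net of the unit sphere of $R^V$, of size at most $5^{|V|}\le e^{2L|V|}$, and take $x=6L\omega_{\mathcal A}(V)$. Lemma A1 bounds the total exceptional probability by $3e^{-L}$, proving (A3).

Now suppose that Condition 3(b) holds, and let $\Sigma=\mathrm{cov}(X)$. The residual $X_{\mathcal A^c}-\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal{AA}}^{-1}X_{\mathcal A}$ is Gaussian and independent of $(X_{\mathcal A},Y,\delta)$. Condition on the latter variables for all subjects; they determine $b$. Since $\xi_{\mathcal A}=0$, the vector $\xi_{\mathcal A^c}$ is a linear combination of the residuals, with coefficients at most $1/n_2$ in absolute value. It is thus conditionally centred Gaussian, with covariance matrix of norm at most $C/n$. Hence $\|\xi_V\|\le C\{(|V|+x)/n\}^{1/2}$ except with probability $e^{-x}$. Taking $x=4L\omega_{\mathcal A}(V)$ and using Lemma A1 proves (A3).

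If $s\le L+1$, the coordinatewise assertion follows from $\varrho\le C(L/n)^{1/2}$. Otherwise $\varrho\le C(s/n)^{1/2}$. Define $b=\beta^0$ when there is no unique minimizer, put $\vartheta=\Sigma_{\mathcal{AA}}^{1/2}\beta^0_{\mathcal A}$, and write
$$\Sigma_{\mathcal{AA}}^{1/2}(b-\beta^0)_{\mathcal A}=a\vartheta+\psi,\qquad\psi\perp\vartheta.$$
The law of $(\Sigma_{\mathcal{AA}}^{-1/2}X_{\mathcal A},Y,\delta)$ is invariant under orthogonal maps of its first entry that fix $\vartheta$, and the minimizer is equivariant. Given $\|\psi\|$, the direction of $\psi$ is therefore uniform in a space of dimension $s-1$.

On the event $\|b-\beta^0\|\le\varrho$ we have $\|\psi\|\le C(s/n)^{1/2}$. Concentration on the sphere and a union bound show that every coordinate of $\Sigma_{\mathcal{AA}}^{-1/2}\psi$ is then at most $C(L/n)^{1/2}$ in absolute value, except with probability $2se^{-2L}\le2e^{-L}$. Finally, $\|\beta^0\|^2\ge C_0sL/n$ gives $|a|\le C\varrho/\|\beta^0\|\le CC_0^{-1/2}$. Together these give $|b_j-\beta_j^0|\le CC_0^{-1/2}|\beta_j^0|$, as required. □

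*Proof of Theorem* 1. Set
$$\eta=1/c_+,\quad\alpha=c_-/c_+,\quad\nu=1-\alpha/4,\quad B=2+10/\alpha,\quad C_1=\max(1,4\eta C_3/\alpha),$$
and let $q=\omega(\mathcal A)$, so that $q\ge r$. Work on the events of Lemmas A2 and A3, on which $\|b\|\le2M$. By (5), (6) and $rL\le L+\log p$, we may take $C_0$ so large that
$$(4B^2+3)Lq\le c_1n,\qquad\min_{j\in\mathcal A}|b_j|\ge B\mu_*,\qquad\|b_Q\|\ge B\mu_*r^{1/2}\tag{A5}$$
for every component $Q$ of $\mathcal A$.

Let $d_m=\|\beta^{(m)}-b\|$. We show by induction that
$$d_m\le B\mu_mq^{1/2},\qquad\beta^{(m)}\in R^{\mathcal A\cup V'}\ \text{ for some }V'\subset\mathcal A^c\text{ with }\omega_{\mathcal A}(V')\le2B^2q.\tag{A6}$$
This holds for $m=0$. Assume it for $m$, let $z$ be as in Step 1, and put $U=U_{\mu_m}(z)$.

Let $V$ be one of the sets $V_i$ of Lemma 1, and suppose for the moment that $\omega_{\mathcal A}(V)\le(2B^2+2)q$. The set $W=\mathcal A\cup V'\cup V$ has $\omega(W)\le q+\omega_{\mathcal A}(V')+\omega_{\mathcal A}(V)$, so Lemma A2 applies to it by (A5). We have
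$$z-b=(\mathrm{Id}-\eta\bar H)(\beta^{(m)}-b)-\eta\xi,$$
where $\bar H$ is the average Hessian of $F$ on the segment from $b$ to $\beta^{(m)}$. The $W\times W$ block of $\mathrm{Id}-\eta\bar H$ has norm at most $1-\alpha$. Using $\xi_{\mathcal A}=0$, (A3), Lemma 1 and $b_V=0$, we obtain
$$\|(z-b)_{\mathcal A\cup V}\|\le(1-\alpha)d_m+\frac\alpha4\mu_m\omega_{\mathcal A}(V)^{1/2}\le(1-\alpha)d_m+\frac\alpha2\|(z-b)_{\mathcal A\cup V}\|.$$
Since $1-\alpha\le(1-\alpha/2)^2$, this and Lemma 1 give
$$\|(z-b)_{\mathcal A\cup V}\|\le(1-\alpha/2)d_m,\qquad\omega_{\mathcal A}(V)\le2d_m^2/\mu_m^2\le2B^2q.\tag{A7}$$
The next set in Lemma 1 thus has complexity at most $2B^2q+2r$, and also meets the provisional assumption. Starting from $V_0=\emptyset$, we conclude that (A7) holds for the last set $V_k$.

The projection in Step 2 preserves the support and does not increase the distance to $b$. Therefore
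$$d_{m+1}\le\|(z-b)_{\mathcal A\cup U}\|+\|z_{\mathcal A\setminus U}\|\le(1-\alpha/2)d_m+\|z_{\mathcal A\setminus U}\|.\tag{A8}$$
By Lemma 2(a), summed over components, the last term is at most $\mu_m(6q)^{1/2}\le(\alpha/4)B\mu_mq^{1/2}$. Hence $d_{m+1}\le\nu B\mu_mq^{1/2}\le B\mu_{m+1}q^{1/2}$, which completes the induction.

Because $\mu_*\ge n^{-1/2}$, we have $\mu_m=\mu_*$ after at most $C\log n$ rounds. From then on Lemma 2(b) applies by (A5), and bounds the last term in (A8) by $(\alpha/4)\|(z-b)_{\mathcal A}\|\le(\alpha/4)d_m$. So $d_{m+1}\le\nu d_m$. As $d_m\le4M$, a further $C\log n$ rounds give $d_m<\mu_*/2$.

By (A7), $V_k$ is then empty, and all later iterates are supported in $\mathcal A$. They are within $\mu_*/2\le\beta_{\min}/4$ of $b$. The coordinatewise bound of Lemma A3 completes the proof. □

For Theorem 2 we need the behaviour of the full partial likelihood on the true support.

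**LEMMA A4.** *Under the assumptions of Theorem 2, with probability tending to one, $\ell_n$ has a unique maximizer $\hat\beta^{\,o}$ over $R^{\mathcal A}$, we have $|\hat\beta_j^{\,o}-\beta_j^0|\le|\beta_j^0|/2$ for all $j$, and*
$$n^{-1}\{\ell_n(\hat\beta^{\,o})-\ell_n(\hat\beta^{\,o}+\Delta)\}\ge c\|\Delta\|\min(\|\Delta\|,\rho_n/2)\qquad(\Delta\in R^{\mathcal A}),\tag{A9}$$
*where $1/\rho_n=\max_i\|X_{i,\mathcal A}\|=O_p\{(s+\log n)^{1/2}\}$. Moreover, $\hat\beta^{\,o}$ has the normal limit stated in Theorem 2.*

*Proof.* Drop the coordinates outside $\mathcal A$. Let $R_i(t)=I(Y_i\ge t)$, $\pi_i=\exp(\beta^{0\prime}X_i)$ and
$$\hat S_k(t)=n^{-1}\sum_iR_i(t)\pi_iX_i^{\otimes k},\quad S_k=E\hat S_k,\quad\bar x=S_1/S_0,\quad\Gamma=S_2/S_0-\bar x\bar x'.$$
Let $\bar X$ and $\hat\Gamma$ be the empirical versions of $\bar x$ and $\Gamma$. Then
$$I_{\mathcal A}=\int_0^\tau\Gamma S_0\,d\Lambda_0=E\{\delta\Gamma(Y)\},\qquad\hat I=-n^{-1}\nabla^2\ell_n(\beta^0)=n^{-1}\sum_i\delta_i\hat\Gamma(Y_i).$$
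On $[0,\tau]$ we have $E\{R_1(t)\pi_1\mid X_1\}\ge cI(|\beta^{0\prime}X_1|\le t_0)$. Hence $S_0\ge c$, the norms of $\bar x$ and $\Gamma$ are bounded, and by (A1) the eigenvalues of $I_{\mathcal A}$ lie in $[c,C]$.

We use the following maximal inequality. Let $f_1,\ldots,f_N$, with $N\le n$, be Euclidean-valued functions of one observation, with values $f_{ij}$ at subject $i$ and $E\|f_{1j}\|^4\le\sigma^4$. Then
$$E\max_j\sup_t\Big\|n^{-1}\sum_i\big[R_i(t)f_{ij}-E\{R_i(t)f_{ij}\}\big]\Big\|\le C\sigma\{\log(2N)/n\}^{1/2}.\tag{A10}$$
To see this, symmetrize, condition on the data and order the subjects by decreasing $Y_i$. The supremum is then bounded by a maximum of partial sums of a Rademacher series. By the Lévy and Kahane inequalities (Ledoux & Talagrand, 1991), this maximum has sub-Gaussian norm at most $Cn^{-1}(\sum_i\|f_{ij}\|^2)^{1/2}$. Finally,
$$E\max_jn^{-1}\sum_i\|f_{ij}\|^2\le\sigma^2+(N\sigma^4/n)^{1/2}\le2\sigma^2,$$
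which gives (A10).

Let $\mathcal V$ be a nonrandom set of $N\le s$ vectors of bounded norm. Apply (A10) to $\pi$, $\pi X$, $\pi XX'v$ and $\delta\Gamma(Y)$, for which $\sigma\le Cs^{1/2}$, and to $\pi XX'$, for which $\sigma\le Cs$. Here matrices carry the Frobenius norm. We obtain $\sup_t\|\bar X-\bar x\|=O_p\{(s/n)^{1/2}\}$ and
$$\|\hat I-I_{\mathcal A}\|=O_p(sn^{-1/2})=o_p(1),\qquad\max_{v\in\mathcal V}\|(\hat I-I_{\mathcal A})v\|=O_p[\{s\log(2N)/n\}^{1/2}].\tag{A11}$$

Let $\mathcal M_i(t)=\delta_iI(Y_i\le t)-\int_0^tR_i\pi_i\,d\Lambda_0$ and $\zeta_i=\int_0^\tau(X_i-\bar x)\,d\mathcal M_i$. The $\zeta_i$ are independent and centred, with covariance $I_{\mathcal A}$. For bounded $v$, the inequality $|v'\zeta_i|\le(|v'X_i|+C)(1+M\pi_i)$ shows that each moment of $v'\zeta_i$ is bounded. As in Andersen & Gill (1982),
$$n^{-1}\nabla\ell_n(\beta^0)=n^{-1}\sum_i\zeta_i-n^{-1}\sum_i\int_0^\tau(\bar X-\bar x)\,d\mathcal M_i.$$
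The predictable variation of the last term has trace $n^{-1}\int_0^\tau\|\bar X-\bar x\|^2\hat S_0\,d\Lambda_0=O_p(s/n^2)$. By Lenglart's inequality its norm is $O_p(s^{1/2}/n)$. The normalized score therefore has norm $O_p\{(s/n)^{1/2}\}$. This is $o_p(\rho_n)$, by $s^2/n\to0$ and the stated bound on $1/\rho_n$, which follows from Condition 1.

When $\|\beta-\beta^0\|\le\rho_n$, the normalized risk-set weights at $\beta$ and at $\beta^0$ agree within a factor $e^2$. Thus $-n^{-1}\nabla^2\ell_n(\beta)\ge e^{-2}\hat I$ on this ball. By concavity and (A11), with probability tending to one the maximizer exists uniquely and (A9) holds. Furthermore, $\Delta^o=\hat\beta^{\,o}-\beta^0$ has norm $O_p\{(s/n)^{1/2}\}$.

On the same ball, the third derivative of $-n^{-1}\ell_n$ in the directions $(v,\Delta,\Delta)$ is $n^{-1}$ times a sum of at most $n$ third central moments over risk sets. Writing $E_*$ for a weighted risk-set mean, each is bounded in absolute value by
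$$2E_*\{|v'X|(\Delta'X)^2\}+6E_*(|v'X|)\,E_*\{(\Delta'X)^2\}.$$
For $f\ge0$ we have $E_*f\le e^2\hat S_0(\tau)^{-1}n^{-1}\sum_i\pi_if(X_i)$. Apply (A10) to $\pi|v'X|$, $\pi XX'$ and $\pi|v'X|XX'$, whose means have bounded operator norm. It follows that the third derivative is $O_p[\{\log(2N)\}^{1/2}]\,\|\Delta\|^2$, uniformly in $v\in\mathcal V$, in $\Delta$ and over the ball. Expanding the score equation and using (A11), we obtain
$$\max_{v\in\mathcal V}\Big|v'\Big(I_{\mathcal A}\Delta^o-n^{-1}\sum_i\zeta_i\Big)\Big|=O_p\Big[\frac sn\{\log(2N)\}^{1/2}\Big]=o_p[\{\log(2N)/n\}^{1/2}].\tag{A12}$$
With $\mathcal V=\{I_{\mathcal A}^{-1}u_n\}$, Lyapunov's theorem gives the normal limit.

Finally let $\mathcal V$ consist of the columns of $I_{\mathcal A}^{-1}$, and put $L'=\min(L,\log n)$. Then $L'\to\infty$, and $L'\ge\log(es)$ eventually. By the bound on eighth moments, truncating all the $v'\zeta_i$ at $n^{1/4}$ changes none of them except with probability $Cs/n$, and shifts their means by $O(n^{-7/4})$. Bernstein's inequality then gives $\max_{\mathcal V}|n^{-1}\sum_iv'\zeta_i|\le C(L'/n)^{1/2}$, except with further probability $2se^{-2L'}\to0$. With (A12) and (5), this proves the coordinatewise bound. □

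*Proof of Theorem* 2. Condition 3(a) holds for large $n$. Work on the events of Theorem 1 and Lemma A4, on which (3) is maximized over $R^{\mathcal A}$. On this space $P$ is nondecreasing in each $|\beta_j|$. Rescaling $\gamma$ shows that $P(t\beta)=t^{1/2}P(\beta)$ for $t\ge0$. Adding the vectors $\gamma$ for two arguments shows that $P$ is subadditive. It follows that $P(\beta)\le\sum_{j\in\mathcal A}(w_j|\beta_j|)^{1/2}$ and that $P$ is continuous. In particular, $P(\hat\beta^{\,o})\le3^{1/2}s$.

For $\Delta\in R^{\mathcal A}$ put $t=2\|\Delta\|/\beta_{\min}$. If $t\le1$, then $|\hat\beta_j^{\,o}+\Delta_j|\ge(1-t)|\hat\beta_j^{\,o}|$ for all $j$, so $P(\hat\beta^{\,o}+\Delta)\ge(1-t)P(\hat\beta^{\,o})$. This last inequality is trivial if $t>1$. Hence
$$\lambda_n\{P(\hat\beta^{\,o})-P(\hat\beta^{\,o}+\Delta)\}\le\epsilon_n\|\Delta\|,\qquad\epsilon_n=4\lambda_ns/\beta_{\min}=o(n^{-1/2}).$$
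Since $\epsilon_n=o_p(\rho_n)$, (A9) shows that, with probability tending to one, every point at which (3) is at least its value at $\hat\beta^{\,o}$ lies within $\epsilon_n/c$ of $\hat\beta^{\,o}$. A global maximizer therefore exists, and every one is within $o(n^{-1/2})$ of $\hat\beta^{\,o}$. It inherits the signs and the limit law given by Lemma A4. □

*Proof of Theorem* 3. The data do not depend on $h_0$ beyond $\tau$, so we may assume that $\Lambda_0(T)$ is exponential with rate $e^{\beta'X}$ given $X$. Censoring does not increase Kullback–Leibler divergence. The divergence between the laws of the sample under $\beta$ and $\beta+\Delta$, both in $\Theta$, is thus at most
$$nE(e^{\Delta'X}-1-\Delta'X)\le Cn\|\Delta\|^2.$$
For $N$ hypotheses with pairwise divergences at most $x$, every test has maximal error probability at least $1-(x+\log2)/\log N$, and at least $e^{-x}/4$ when $N=2$ (Tsybakov, 2009, Ch. 2).

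For the first bound, put $a_2$ on one variable and either $0$ or $a_1$ on a neighbour. For the third, put $a_2$ on any one of the $p$ variables.

For the second bound we may assume that $sD$ exceeds any given absolute constant, since otherwise the bound is trivial for large $C$. It suffices to find at least $(sD)^{1/5}-2$ members of $\Theta$ with distinct supports and pairwise squared distances $2a_1^2$.

If $D\ge s^{1/4}$, put $a_2$ on a variable of degree $D$ and $a_1$ on any one of its neighbours. This gives $D\ge(sD)^{1/5}$ vectors.

Otherwise $s^{1/4}>(sD)^{1/5}$. Take a set of $s$ variables with at most $g$ components. Suppose that it has at least $s^{1/2}$ components, and choose $\lceil s^{1/2}\rceil$ variables from distinct components. No two of them are neighbours, and each has a neighbour, so together they have at least $s^{1/2}/D\ge s^{1/4}$ distinct neighbours. Put $a_2$ on all the chosen variables and $a_1$ on any one of these neighbours.

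In the remaining case some component has more than $s^{1/2}$ elements. A rooted spanning tree of it has either at least $s^{1/4}$ leaves or a path with at least $s^{1/4}$ vertices. In the first event, put $a_2$ on the root and $a_1$ on all other vertices of the tree except any one leaf. In the second, put $a_2$ on both ends of the path and $a_1$ on all its interior vertices except any one; the support then has at most two components.

In each construction the support has at most $s$ elements and at most $g$ components, every component contains an entry $a_2$, and the squared norm is at most $sa_1^2+ga_2^2$. All the vectors therefore belong to $\Theta$. □

*Proof of Corollary* 1. Since $\log(esD^2)\le4\log(sD)$, condition (7) with $C=4C_0$ implies (5) and Condition 3 throughout $\Theta$. Theorem 1 bounds the error probability by $C\exp(-na_1^2/C_0)$, and the first bound of Theorem 3 matches this exponent up to a constant. Conversely, if $\mathcal R\to0$, that bound forces $na_2^2\ge na_1^2\to\infty$. The other two bounds then give the remaining inequalities. □

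## REFERENCES

ANDERSEN, P. K. & GILL, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–20.

ARIAS-CASTRO, E., CANDÈS, E. J. & DURAND, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* **39**, 278–304.

BARIK, A., HONORIO, J. & TAWARMALANI, M. (2017). Information theoretic limits for linear prediction with graph-structured sparsity. arXiv:1701.07895.

BRADIC, J., FAN, J. & JIANG, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092–120.

CAI, T. T., ZHANG, A. R. & ZHOU, Y. (2022). Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Info. Theory* **68**, 5975–6002.

COX, D. R. (1972). Regression models and life-tables (with discussion). *J. R. Statist. Soc.* B **34**, 187–220.

DIRKSEN, S. (2015). Tail bounds via generic chaining. *Electron. J. Prob.* **20**, no. 53.

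FAN, J. & LI, R. (2002). Variable selection for Cox's proportional hazards model and frailty model. *Ann. Statist.* **30**, 74–99.

HEGDE, C., INDYK, P. & SCHMIDT, L. (2015). A nearly-linear time framework for graph-structured sparsity. In *Proc. 32nd Int. Conf. Mach. Learn.*, 928–37.

HOLT, J. D. & PRENTICE, R. L. (1974). Survival analyses in twin studies and matched pair experiments. *Biometrika* **61**, 17–30.

HUANG, J., LIU, L., LIU, Y. & ZHAO, X. (2014). Group selection in the Cox model with a diverging number of covariates. *Statist. Sinica* **24**, 1787–810.

HUANG, J., ZHANG, T. & METAXAS, D. (2011). Learning with structured sparsity. *J. Mach. Learn. Res.* **12**, 3371–412.

JAIN, P., RAO, N. & DHILLON, I. (2016). Structured sparse regression via greedy hard-thresholding. arXiv:1602.06042.

KARAGANIS, J. J. (1968). On the cube of a graph. *Can. Math. Bull.* **11**, 295–6.

LEDOUX, M. & TALAGRAND, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

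LIU, S., LI, Z., ZHANG, Y. & YIN, J. (2025). Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.

NDAOUD, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

NISHIYAMA, Y. (2026). Oracle high-dimensional M-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

WANG, S., NAN, B., ZHOU, N. & ZHU, J. (2009). Hierarchically penalized Cox regression with grouped variables. *Biometrika* **96**, 307–22.
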